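# A Single-Pass Algorithm for Recovering Sparse Cluster Centers without a Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity allows data to be clustered from fewer points than dimensions. However, known efficient methods for $s$-sparse centers in $\mathbb R^d$ either start near the truth or need about $s^2\log d$ points. We determine how many points are needed when no starting point is available. To the weights and the Gram matrix of a mixture of $K$ spherical Gaussians we attach an explicit number $\gamma\in[0,1]$, which is positive for almost all weights. We give a single-pass algorithm that uses no initial centers. Once $n$ exceeds $\min\{s/\gamma^2,s^2\}$ by logarithmic factors, its error is $O(\sqrt{s\log d/n})$, with no residual floor. For fixed separation and noise variance $O(1/\log K)$, the hidden factors are polynomial in $K$ and in the inverse of the smallest weight. Under a bipartite planted clique conjecture, this sample size is optimal up to $s^{o(1)}$ among polynomial-time algorithms, for each Gram matrix separately.

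## 1. Introduction

Estimating cluster centers from unlabeled data is a basic problem of machine learning. In high dimension, one hopes that the sample size is governed by the sparsity $s$ of the centers and only weakly by the dimension $d$.

Yi et al. (2014) proved a result of this kind for $K$ spherical Gaussians with variance $\sigma^2$ and unit-norm centers of overlap at most $\rho$. Their single-pass algorithm has error $\max\{\Delta_*,O(\sqrt{s\log d/n})\}$. The theorem has three limitations. First, it needs initial centers within

$$\Delta_{\max}=\frac{1-\rho}{2}-\sigma\sqrt{5\ln(3K)}$$

of the truth. Second, the noise must be small enough that $\Delta_{\max}>0$. Third, the floor $\Delta_*$ does not vanish as $n$ grows.

The first limitation is the most serious. Later work removed the floor for warm-started methods, but also gave evidence that some mixtures need about $s^2$ points if the start must be found efficiently. This leaves the following question:

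*For a given configuration of clusters, how many points does an efficient algorithm need when it has no initial centers?*

We show that the answer is essentially $\min\{s/\gamma^2,s^2\}$. The number $\gamma$ measures how strongly any known part of the centers is correlated with the part that is still unknown.

- **Theorem 1** attains this sample size in one pass, with no warm start and no floor. It allows $\sigma^2\ln K$ to be any constant, and it is polynomial in $K$. With the warm start of Yi et al., it needs only order $s\log d$ points for every configuration.
- **Corollary 1** shows that, for well-separated clusters, the leading term of the error has the same order as with labeled data.
- **Theorem 2** gives a matching conditional lower bound for all polynomial-time algorithms. It covers the whole range between $s$ and $s^2$ and allows $K$ to grow.

Section 2 discusses earlier work. Sections 3 and 4 give the algorithm and its guarantees. Section 5 evaluates $\gamma$ in examples, and Section 6 concludes. The proofs are in the appendices.

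## 2. Related work

**Warm starts and unrestricted estimators.** Sparse versions of EM converge at the rate $\sqrt{s\log d/n}$ from a good initialization (Wang et al., 2015; Yi & Caramanis, 2015; Cai et al., 2019). For dense centers, Kwon & Caramanis (2020) analyze EM at separation $\sigma\sqrt{\log K}$, and Raghunathan et al. (2017) study streaming algorithms. Pham et al. (2026) obtain sparse rates without initialization, but for the global minimizer of a nonconvex penalized likelihood.

**Efficient sparse clustering.** At constant signal-to-noise ratio and for $d\gg s^2$, efficient methods without a warm start use about $s^2$ points (Azizyan et al., 2013; Löffler et al., 2022; Even et al., 2025). Matching evidence of hardness is known for particular mixtures or priors (Fan et al., 2018; Brennan & Bresler, 2020; Löffler et al., 2022; Even et al., 2025).

The work closest in spirit is that of Arpino & Venkataramanan (2023). For two-component mixed sparse regression, they show that hardness is confined to symmetric cases, and that thresholding a first moment finds the support when no coordinate cancels. Yi et al. (2016) show that noisy labels also reduce the gap. Our guarantee uses no labels and allows the mean to cancel on almost the whole support. We know of no earlier result giving the efficient sample complexity for each configuration of Gaussian clusters.

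**Tools.** Several ingredients come from elsewhere.

- Removing Gaussian noise by adding imaginary noise is a measurement-error technique (Novick & Stefanski, 2002).
- Iterated projection of tensor powers is due to Liu & Li (2022) and was developed by Diakonikolas & Kane (2024).
- Our whitening and diagonalization step follows Hsu & Kakade (2013).
- Using known directions to find new ones is the staircase principle for multi-index models (Troiani et al., 2024; Damian et al., 2025; Diakonikolas et al., 2025).
- We count rounds with the determinant potential used for linear bandits (Abbasi-Yadkori et al., 2011).
- The lower bound uses the Gaussianization of Ma & Wu (2015) and the Bernoulli rotations of Brennan & Bresler (2020). Our addition is to draw the rotation from a posterior distribution, so that $\gamma$ controls its norm.

## 3. High-dimensional Clustering as Iterative Subspace Search

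We observe independent points $\mathbf x=\mathbf c_Z+\sigma\mathbf g$, where $\Pr(Z=k)=\mu_k\ge\mu_0$ and $\mathbf g\sim\mathcal N(0,I_d)$ is independent of $Z$. We take $2\le K\le d$ and $s\le d$. The centers are $s$-sparse, with possibly different supports. For fixed constants $\delta,\kappa>0$ we assume

$$\|\mathbf c_k\|\le1,\qquad \|\mathbf c_k-\mathbf c_l\|\ge\delta\quad(k\ne l),\qquad \sigma^2\ln K\le\kappa. \tag{1}$$

The parameters $K,s,\sigma,\mu_0,\delta,\kappa$ are known. The symbol $\Gamma$ denotes a factor $\mu_0^{-C}$, where $C$ depends only on $\delta,\kappa$ and may change from line to line. Since $1/\mu_0\ge K\ge2$, it absorbs constants and powers of $K$.

A subspace with orthonormal basis $U$ is *separating* if $\|U^\top(\mathbf c_k-\mathbf c_l)\|\ge\delta/2$ for all $k\ne l$. The algorithm first finds such a subspace and then extracts the centers. It uses three operations.

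**Moments of the centers.** For a real polynomial $h$, let $\mathbb M[h]=\sum_k\mu_kh(\mathbf c_k)$. To estimate it, take a fresh batch and replace each point by $\mathbf z=\mathbf x+\mathrm i\sigma\mathbf g'$, with an independent $\mathbf g'\sim\mathcal N(0,I_d)$. Let $\widehat{\mathbb M}[h]$ be the median of means of $\operatorname{Re}h(\mathbf z)$. Arrays are estimated entrywise from a common batch.

**Thresholding.** The map $\mathcal H_p$ keeps the $p$ largest entries of a vector in absolute value. It acts on matrices column by column.

**Features.** Given a $d\times r$ orthonormal basis $U$ with $r\ge K$, the routine $\mathrm{Features}(U,u,\ell)$ sets $\Phi_0=1$ and, for $j=1,\dots,\ell$,

$$Y_j(\mathbf x)=\sqrt{u/j}\;\Phi_{j-1}(\mathbf x)\otimes U^\top\mathbf x,\qquad \Phi_j=R_jY_j.$$

The rows of $R_j$ are the top $K$ eigenvectors of $\widehat{\mathbb M}[Y_jY_j^\top]$. The output is $\Phi=(\Phi_0,\dots,\Phi_\ell)$, a vector of $1+\ell K$ polynomials that are evaluated by this recursion.

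The search has a target value $\gamma_0\in[s^{-1/2},1]$, chosen from $n$ in Appendix A. Put

$$\tau=\frac{\ln K}{8\kappa},\quad \ell=\Big\lceil\log_2\frac{4e^{2\tau}}{\gamma_0^2}\Big\rceil,\quad \tau'=\frac{8\ln(2K)}{\delta^2},\quad \ell'=\Big\lceil\log_2\frac{8e^{2\tau'}}{\mu_0}\Big\rceil.$$

Let $m$ be the least positive integer with $2^m>(1+10me^\tau/\gamma_0^2)^K$.

---

**Algorithm 1** Clustering as Iterative Subspace Search

*Search* (first $n/4$ points)

1. Let $U^1$ be any $d\times K$ matrix with orthonormal columns.
2. For $t=1,\dots,m$:
   - Compute $\Phi=\mathrm{Features}(U^t,\tau,\ell)$ and $\widehat F_t=\mathcal H_{Ks}(\widehat{\mathbb M}[\mathbf x\Phi^\top])$.
   - Let $U^{t+1}$ hold the top $K$ left singular vectors of $[\widehat F_1,\dots,\widehat F_t]$.

*Screening* (next $n/4$ points)

3. Let $J$ index the $\min\{Ks,d\}$ largest values $\widehat{\mathbb M}[x_j^2]$. Let $U^0$ hold the top $K$ eigenvectors of $\widehat{\mathbb M}[\mathbf x_J\mathbf x_J^\top]$, padded with zeros.

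*Extraction* (steps 4, 5 and 7 use $n/6$ points each)

4. Let $U$ be an orthonormal basis for the span of $U^0,\dots,U^m$ and of the $K$ initial centers, if supplied. Compute $\Phi=\mathrm{Features}(U,\tau',\ell')$.
5. Compute $\widehat T=\widehat{\mathbb M}[\Phi^{\otimes3}]$, which contains $\widehat S=\widehat{\mathbb M}[\Phi\Phi^\top]$ and $\widehat{\mathbf f}=\widehat{\mathbb M}[\Phi]$. Scale the top $K$ eigenvectors of $\widehat S$ to form $W$ with $W^\top\widehat SW=I$.
6. Among $\lceil\log_2(2/\epsilon)\rceil$ random unit vectors $\mathbf v$, take the one for which $W^\top\widehat T(\mathbf v,\cdot,\cdot)W$ has the largest minimum eigengap. From its unit eigenvectors $\mathbf o_k$, form the polynomials $p_k=\langle W\mathbf o_k,\Phi\rangle/\langle W\mathbf o_k,\widehat{\mathbf f}\rangle$.
7. **Return** $\widehat{\mathbf c}_k=\mathcal H_{Ks}(\widehat{\mathbb M}[p_k\,\mathbf x])$ for $k=1,\dots,K$.

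---

The search succeeds with few points because every column of $\mathbb M[\mathbf x\Phi^\top]$ is a linear combination of the centers. Estimating it is a sparse *mean* problem, whose cost is linear in $s$.

Each point is read once. In real arithmetic, and up to factors polylogarithmic in $d/\epsilon$, the time is $\Gamma n(d+s^2)$ and the memory is $\Gamma(d+s^2)$.

## 4. Main Theoretical Results

Let $G_{kl}=\langle\mathbf c_k,\mathbf c_l\rangle$. We call $(\mu,G)$ the *geometry* of the mixture. It carries no information about the supports. Define

$$\gamma^2=\min\Big\{\sum_{k,l}\mu_k\mu_lB_{kl}\,e^{\tau A_{kl}}\;:\;A,B\succeq0,\ \ A+B=G,\ \ \max_kB_{kk}\ge\frac{\delta^2}{16}\Big\}. \tag{2}$$

Think of $A$ and $B$ as the Gram matrices of a known part $\mathbf a_k$ and a hidden part $\mathbf b_k$ of the centers. The objective equals

$$\sum_{j\ge0}\frac{\tau^j}{j!}\nu_j,\qquad \nu_j=\Big\|\sum_k\mu_k\mathbf b_k\otimes\mathbf a_k^{\otimes j}\Big\|^2\in[0,1]. \tag{3}$$

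The feasible set is compact and contains $(0,G)$. So the minimum is attained and $0\le\gamma\le1$. We write $\Delta=\max_k\|\widehat{\mathbf c}_k-\mathbf c_k\|$ for the error under the best relabeling.

**Theorem 1.** *Assume (1) and let $0<\epsilon<1/2$. There are factors $\Gamma_1,\Gamma_2$ of the form $\mu_0^{-C(\delta,\kappa)}$ with the following property. If*

$$n\ge\Gamma_1\min\Big\{\frac{\ln^4(e/\gamma)}{\gamma^2},\ s\Big\}\;s\ln\frac d\epsilon, \tag{4}$$

*then Algorithm 1, with no initial centers and no knowledge of $\gamma$, satisfies*

$$\Delta\le\Gamma_2\sqrt{\frac{s\ln(d/\epsilon)}{n}}\le\frac{\delta}{20} \tag{5}$$

*with probability at least $1-\epsilon$. If initial centers with a separating span are supplied independently of the data, the minimum in (4) may be replaced by $1$.*

**Corollary 1.** *Suppose also that $\delta\ge4\sigma\sqrt{\ln(64/\mu_0)}$. One pass over $n$ further points gives, with total probability at least $1-2\epsilon$,*

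$$\Delta\le\Big(C_0\,\sigma\sqrt{s/\mu_0}+\Gamma\Big)\sqrt{\frac{\ln(d/\epsilon)}{n}},$$

*where $C_0$ is an absolute constant.*

The lower bound rests on the $k$-part bipartite planted clique conjecture of Brennan & Bresler (2020, Conjecture 2.3).

**Conjecture ($k$-BPC).** *Consider a matrix of fair bits with $p$ columns and $r$ known groups of $w$ rows. In the planted model, one random row from each group and $q$ random columns are chosen, and their intersection is set to one. If $p$ and $rw$ are polynomially related, $q=o(\sqrt p)$ and $r=o(\sqrt{rw})$, then no polynomial-time test detects the planting with error tending to zero.*

Our reduction uses real arithmetic. When the geometry varies with $s$, it receives $\mu$ and a minimizer of (2) as advice, and the conjecture is then read nonuniformly.

**Theorem 2.** *Assume $k$-BPC and fix $\alpha>0$. Let $s\to\infty$ with $s^2=o(d)$ and $d\le s^{O(1)}$. Take any sequence of geometries satisfying (1), with $\sigma^2\ln K=\kappa$ and $\mu_0\ge s^{-o(1)}$. No polynomial-time algorithm using*

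$$n\le s^{-\alpha}\min\{s/\gamma^2,\ s^2\}$$

*points achieves $\Delta\le\delta/8$ with probability $2/3$ for all $s$-sparse centers with that geometry. This holds even if the algorithm knows the geometry and makes many passes.*

**Remark.** First, in the setting of Theorem 2 we have $\Gamma=s^{o(1)}$, so the two theorems match. That setting includes every fixed geometry at every fixed noise level.

Second, the hypotheses of Yi et al. (2014) fall under the warm-start case. Their noise condition gives (1) with $\kappa=1/5$. With $D=\sqrt{2(1-\rho)}$, their initial error is at most $\Delta_{\max}<D^2/4$. After projection onto the span of the initial centers, the squared distances between centers are therefore at least $D^2-4\Delta_{\max}^2>0$. For $K\ge3$ we have $D^2\le3$, so this span is separating with $\delta=D$. For $K=2$ it is separating with a possibly smaller $\delta$. Theorem 1 then gives their rate with $\Delta_*$ replaced by zero. The price is that $\sigma$ must be known and that the exponent in $\Gamma$ depends on the separation.

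Third, for $s\le\sqrt d$ and fixed $\epsilon$, the first term in Corollary 1 is the order of the minimax error for one $s$-sparse mean observed in $\mu_0n$ labeled points.

## 5. Examples

The next result evaluates $\gamma$. Let $D_\mu=\operatorname{diag}(\mu)$.

**Proposition 1.**

*(i) For two unit-norm centers, $|\mu_1-\mu_2|/\Gamma\le\gamma\le\Gamma|\mu_1-\mu_2|$.*

*(ii) Suppose the $K$ eigenvalues of $D_\mu^{1/2}GD_\mu^{1/2}$ differ pairwise by at least $\eta$, and each unit eigenvector has inner product at least $\eta$ in absolute value with $(\sqrt{\mu_k})_k$. Then $\gamma\ge\eta^2/\Gamma$.*

*(iii) We have $\gamma=0$ exactly when $[K]$ has a partition, not entirely into singletons, such that for each block $P$ the sum $\sum_{l\in P}\mu_lG_{kl}$ depends only on the block of $k$. In particular, for every $G$, $\gamma>0$ for all weights outside $\binom K2$ hyperplanes.*

By (i), two unit-norm clusters with $|\mu_1-\mu_2|=s^{-\beta}$ have efficient sample complexity $s^{\min\{1+2\beta,2\}+o(1)}$ in the setting of Theorem 2. Every exponent between one and two occurs.

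By (ii), $K$ orthonormal centers whose weights and weight differences are at least $1/\mathrm{poly}(K)$ are recovered from $\mathrm{poly}(K)\,s\log d$ points.

The partitions in (iii) are weighted versions of the equitable partitions of graph theory. Orthonormal centers with equal weights admit one, so under $k$-BPC they need $s^{2-o(1)}$ points. The warm start of Yi et al. therefore cannot simply be dropped.

Thresholding the overall mean does not give these guarantees. Two linearly independent unit vectors with unequal weights can be placed so that their weighted mean occupies one coordinate, while the rest of each center is spread over $s-1$ others.

## 6. Conclusions

One number, computed from the weights and the Gram matrix, governs the cost of recovering sparse centers without a warm start. A single pass attains this cost and leaves no residual error. It remains open to make the exponent in $\Gamma$ independent of the separation, to find the threshold when $d\le s^2$, and to treat unknown covariances.

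## A. Proof of Theorem 1

Write $L=\ln(d/\epsilon)$ and $\lambda=\ln(e/\gamma_0)$. Then $m,\ell\le\Gamma\lambda$ and $\lambda^2\le s$. The factor $\Gamma_1$ is chosen last. We use two elementary facts.

**(F1)** *If $\mathbf v$ is $p$-sparse, then $\|\mathcal H_p(\mathbf v+\boldsymbol\xi)-\mathbf v\|\le2\max_{|J|\le2p}\|\boldsymbol\xi_J\|$.*

Indeed, let $J$ be the union of the two supports. The thresholded vector is at least as close to $(\mathbf v+\boldsymbol\xi)_J$ as $\mathbf v$ is.

**(F2)** *Let $S\succeq0$ have rank at most $K$, and let $\widehat S$ be symmetric with $\|\widehat S-S\|\le\xi$. If $Q$ projects onto the complement of the top $K$ eigenvectors of $\widehat S$, then $\|QSQ\|\le2\xi$.*

This holds because $Q\widehat SQ\preceq\xi I$ by Weyl's inequality.

### A.1. Estimating moments

Call $h$ *$u$-normalized of degree $j$* if $h(\mathbf x)=\sqrt{u^j/j!}\,\langle H,\mathbf x^{\otimes j}\rangle$ for a real tensor $H$ with $\|H\|_F\le1$. By the binomial theorem, the product of a $u$-normalized and a $u'$-normalized polynomial is $(u+u')$-normalized.

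**Lemma 1.** *Let $h$ be $u$-normalized of degree $j$, let $\|\mathbf c\|\le1$, and let $\mathbf z=\mathbf c+\sigma(\mathbf g+\mathrm i\mathbf g')$. Then*

$$\mathbb Eh(\mathbf z)=h(\mathbf c),\qquad \mathbb E|h(\mathbf z)|^2\le e^{2u}\big(\tfrac12+2\sigma^2u\big)^j.$$

*Proof.* We may take $H$ symmetric. Distinct monomials in $\boldsymbol\xi=\mathbf g+\mathrm i\mathbf g'$ are orthogonal, so the nonconstant ones have mean zero. This gives the first claim.

For a symmetric tensor $H'$ of order $i$, we have $\mathbb E|\langle H',\boldsymbol\xi^{\otimes i}\rangle|^2=2^ii!\|H'\|_F^2$. Contracting $H$ with $\mathbf c$ does not increase its norm. Expanding around $\mathbf c$ gives

$$\mathbb E|h(\mathbf z)|^2\le\frac{u^j}{j!}\sum_i\binom ji^2i!(2\sigma^2)^i=\sum_i\binom ji(2\sigma^2u)^i\frac{u^{j-i}}{(j-i)!}.$$

Now use $u^a/a!\le2^{-a}e^{2u}$. ∎

The entries of $Y_j$ and $\Phi_j$ are $u$-normalized, as Lemma 2 shows. Consequently, every polynomial estimated by Algorithm 1 has second moment at most $\Gamma$:

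- In the search and the screening, it is a product of two $\tau$-normalized polynomials, up to a factor $\tau^{-1/2}$ or $\tau^{-1}$. Since $\sigma^2\tau\le1/8$, Lemma 1 bounds the second moment of the product by $e^{4\tau}\le\Gamma$, whatever the degree.
- In the extraction, it is a combination of products of at most three $\tau'$-normalized polynomials of degree at most $\ell'$. The coefficients have total size at most $\Gamma$; for step 7 this is part of Lemma 5. Since $\sigma^2\tau'=O(1)$ and $\ell'=O(\ln(1/\mu_0))$, Lemma 1 again gives $\Gamma$.

By the inequalities of Chebyshev and Hoeffding, the median of $\lceil8\ln(1/\epsilon')\rceil$ block means of $N$ variables with variance $V$ has error $O(\sqrt{V\ln(1/\epsilon')/N})$, except with probability $\epsilon'$. At most $\Gamma d^2$ scalars are estimated, and each polynomial is fixed before its batch is read. Take $\epsilon'=\epsilon/(\Gamma d^2)$. Outside an event of probability $\epsilon/2$, every estimate from a batch of size $N$ satisfies

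$$|\widehat{\mathbb M}[h]-\mathbb M[h]|\le\Gamma\sqrt{L/N}. \tag{6}$$

We assume (6) from now on.

### A.2. The features preserve the kernel

**Lemma 2.** *In $\mathrm{Features}(U,u,\ell)$, all entries of $Y_j$ and $\Phi_j$ are $u$-normalized. Suppose every estimate has error at most $\zeta$, and put $\mathbf a_k=U^\top\mathbf c_k$. Then the matrix*

$$E_{kl}=e^{u\langle\mathbf a_k,\mathbf a_l\rangle}-\langle\Phi(\mathbf c_k),\Phi(\mathbf c_l)\rangle$$

*is positive semidefinite, and $\sum_k\mu_kE_{kk}\le e^{2u}(2\ell K^2r\zeta+2^{-\ell})$.*

*Proof.* Let $\varphi_j(\mathbf x)=\sqrt{u^j/j!}\,(U^\top\mathbf x)^{\otimes j}$. Set $\Pi_0=1$ and $\Pi_j=R_j(\Pi_{j-1}\otimes I)$. These matrices have orthonormal rows, and

$$Y_j=(\Pi_{j-1}\otimes I)\varphi_j,\qquad\Phi_j=\Pi_j\varphi_j.$$

This proves the first claim. It also shows that $E$ is the Gram matrix of the discarded parts of the vectors $(\varphi_j(\mathbf c_k))_{j\ge0}$, so $E\succeq0$.

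The matrix $\mathbb M[Y_jY_j^\top]$ has rank at most $K$ and size at most $Kr$. By (F2),

$$\mathbb M\big[\|Y_j\|^2-\|\Phi_j\|^2\big]\le2K^2r\zeta.$$

Let $e_j=\mathbb M[\|\varphi_j\|^2-\|\Phi_j\|^2]$. Since $\|\mathbf a_k\|\le1$, we have $e_j\le(u/j)e_{j-1}+2K^2r\zeta$, with $e_0=0$. Hence $e_j\le2K^2r\zeta e^u$. The degrees above $\ell$ contribute at most $\sum_{j>\ell}u^j/j!\le2^{-\ell}e^{2u}$. ∎

### A.3. Finding a separating subspace

The next lemma is the main step.

**Lemma 3.** *Run the search on $\Gamma\lambda^4\gamma_0^{-2}sL$ points, divided into equal batches. If $\gamma_0\le\gamma$, then one of $U^1,\dots,U^m$ is separating.*

*Proof.* Let $M=[\mathbf c_1,\dots,\mathbf c_K]$. In round $t$, let $\Psi_t$ have rows $\mu_k\Phi(\mathbf c_k)^\top$. Then $F_t:=\mathbb M[\mathbf x\Phi^\top]=M\Psi_t$ has $Ks$-sparse columns, and $\|\Psi_t\|_F^2\le e^\tau$.

There are $m(\ell+1)\le\Gamma\lambda^2$ batches. Each can therefore have size $\Gamma\lambda^2\gamma_0^{-2}sL$, which is at least $\Gamma\lambda^2\gamma_0^{-4}L$. By (6), Lemma 2 and (F1), every round satisfies

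$$\sum_k\mu_kE_{kk}\le\frac{\gamma_0^2}{2},\qquad\|\widehat F_t-F_t\|_F^2\le\frac{\gamma_0^2}{10m}. \tag{7}$$

Define

$$Q_t=I-U^t(U^t)^\top,\qquad B_t=M^\top Q_tM,\qquad\Lambda_t=\frac{\gamma_0^2}{10K}I+\sum_{j\le t}\Psi_j\Psi_j^\top.$$

We first bound the residual on past rounds. The matrix $F=[F_1,\dots,F_{t-1}]$ has rank at most $K$. By the Eckart–Young theorem, its estimate satisfies $\|Q_t\widehat F\|_F\le\|\widehat F-F\|_F$. Thus $\|Q_tF\|_F^2\le4\gamma_0^2/10$. Since $\operatorname{tr}B_t\le K$,

$$\langle B_t,\Lambda_{t-1}\rangle\le\gamma_0^2/2. \tag{8}$$

Now suppose $U^t$ is not separating. By the triangle inequality, $\|Q_t\mathbf c_k\|\ge\delta/4$ for some $k$. So $(G-B_t,B_t)$ is feasible in (2). Using $|(B_t)_{kl}|\le1$ and $|E_{kl}|\le\sqrt{E_{kk}E_{ll}}$, we obtain

$$\langle B_t,\Psi_t\Psi_t^\top\rangle\ge\gamma^2-\Big(\sum_k\mu_k\sqrt{E_{kk}}\Big)^2\ge\gamma_0^2/2. \tag{9}$$

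Since $B_t\succeq0$, inequalities (8) and (9) force $\Lambda_{t-1}^{-1/2}\Psi_t\Psi_t^\top\Lambda_{t-1}^{-1/2}$ to have an eigenvalue at least one. Hence $\det\Lambda_t\ge2\det\Lambda_{t-1}$.

If no round were separating, the arithmetic–geometric mean inequality would give

$$2^m\le\frac{\det\Lambda_m}{\det\Lambda_0}\le\Big(\frac{\operatorname{tr}\Lambda_m}{\operatorname{tr}\Lambda_0}\Big)^K\le\Big(1+\frac{10me^\tau}{\gamma_0^2}\Big)^K.$$

This contradicts the choice of $m$. ∎

The screening step is standard. We include its analysis for completeness.

**Lemma 4.** *If $n\ge\Gamma s^2L$, then $U^0$ is separating.*

*Proof.* Let $\zeta=\Gamma\sqrt{L/n}$ bound the entrywise errors. If $J$ misses a coordinate $j$ in the union of the supports, then it contains a coordinate outside that union. Therefore $\mathbb M[x_j^2]\le2\zeta$, and $\mu_k\|(\mathbf c_k)_{J^c}\|^2\le2s\zeta$ for each $k$. Applying (F2) on $J$ gives

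$$\mu_k\|(I-U^0(U^0)^\top)\mathbf c_k\|^2\le2s\zeta+2Ks\zeta.$$

For $n\ge\Gamma s^2L$, this is less than $\mu_0\delta^2/16$. ∎

### A.4. Extracting the centers

**Lemma 5.** *Suppose the space $U$ in step 4 is separating and $n\ge\Gamma sL$. Except with probability $\epsilon/2$ over step 6, the polynomials $p_k$ have coefficients at most $\Gamma$ in the features $\Phi$ and, after relabeling,*

$$\sum_l\big|\mu_lp_k(\mathbf c_l)-\mathbf 1_{k=l}\big|\le\Gamma\sqrt{L/n}. \tag{10}$$

*Proof.* The matrix $(e^{-\tau'\|\mathbf a_k-\mathbf a_l\|^2/2})_{kl}$ has unit diagonal and off-diagonal entries at most $1/(2K)$. It is therefore at least $I/2$. Multiplying on both sides by $\operatorname{diag}(e^{\tau'\|\mathbf a_k\|^2/2})$ shows that $(e^{\tau'\langle\mathbf a_k,\mathbf a_l\rangle})_{kl}\succeq I/2$.

The dimension $r\le(m+2)K$ of $U$ satisfies $r^2\le\Gamma s$. So Lemma 2 and (6) give $\sum_k\mu_kE_{kk}\le\mu_0/4$, and hence $\|E\|\le1/4$. Let $V$ have columns $\boldsymbol\phi_k=\Phi(\mathbf c_k)$. Then

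$$V^\top V\succeq I/4,\qquad\|V\|\le\Gamma.$$

Write $\approx$ for equality up to an error of norm $\Gamma\sqrt{L/n}$. By enlarging the factor in the hypothesis on $n$, we can make these errors smaller than any given $1/\Gamma$.

We have $\widehat S\approx VD_\mu V^\top$, and the $K$-th eigenvalue of the latter is at least $\mu_0/4$. Hence $\|W\|^2\le8/\mu_0$. The square matrix $O=W^\top VD_\mu^{1/2}$ satisfies $OO^\top\approx I$. By the polar decomposition, $O\approx O_*$ for an orthogonal matrix $O_*$. For every unit vector $\mathbf v$,

$$W^\top\widehat T(\mathbf v,\cdot,\cdot)W\approx O_*\operatorname{diag}(\langle\mathbf v,\boldsymbol\phi_k\rangle)O_*^\top.$$

The $\boldsymbol\phi_k$ are at least $1/\sqrt2$ apart and lie in dimension $D'=1+\ell'K\le\Gamma$. A random unit vector satisfies $\Pr(|\langle\mathbf v,\mathbf y\rangle|\le x\|\mathbf y\|)\le x\sqrt{D'}$. Thus, with probability at least $1/2$, all gaps between the numbers $\langle\mathbf v,\boldsymbol\phi_k\rangle$ are at least $1/\Gamma$. Some trial has this property except with probability $\epsilon/2$. By Weyl's inequality, the selected trial then has it too, with a larger $\Gamma$.

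The Davis–Kahan theorem bounds the error of an eigenvector by a constant times the perturbation divided by the gap. It gives $\mathbf o_k\approx\pm O_*\mathbf e_k$. Therefore

$$\big(\sqrt{\mu_l}\,\langle W\mathbf o_k,\boldsymbol\phi_l\rangle\big)_l=O^\top\mathbf o_k\approx\pm\mathbf e_k,\qquad\langle W\mathbf o_k,\widehat{\mathbf f}\rangle\approx\pm\sqrt{\mu_k},$$

with the same sign. Dividing proves both claims. ∎

**Proof of Theorem 1.** Choose $\gamma_0$ to be the smallest number in $[s^{-1/2},1]$ for which the sample size in Lemma 3 is at most $n/4$. Such a number exists because $n\ge\Gamma_1sL$, and it does not depend on $\gamma$.

If the first term attains the minimum in (4), then $\gamma\ge s^{-1/2}$ and $\gamma_0\le\gamma$, so Lemma 3 applies. Otherwise Lemma 4 applies. In both cases, and also in the warm-start case, $U$ contains a separating subspace and is itself separating.

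By (10), the $Ks$-sparse vector $\mathbb M[p_k\mathbf x]=\sum_l\mu_lp_k(\mathbf c_l)\mathbf c_l$ is within $\Gamma\sqrt{L/n}$ of $\mathbf c_k$. By (6) and (F1), step 7 estimates it within $\Gamma\sqrt{sL/n}$. Taking $\Gamma_1$ large gives (5). ∎

## B. Proof of Corollary 1

We refine the estimates on doubling batches, as Yi et al. do, with one change. Hard assignment biases the noise only inside the span of the current estimates, so we estimate that component with the polynomials $p_k$.

Let $\theta=(C\sigma\sqrt{s/\mu_0}+\Gamma)\sqrt{L/n}$, where $C$ is a large absolute constant. Let $r$ be the least positive integer with $4^{-r}\delta/20\le\theta$. For large $\Gamma_1$ we have $2^r\theta\le2\sqrt{\theta\delta/20}\le\delta/40$.

Round $t=1,\dots,r$ uses $N_t=\lfloor n2^{t-r-1}\rfloor$ fresh points. Let $P$ project onto the span of the current estimates. Assign each point to its nearest estimate, and let $\bar{\mathbf x}_k$ be the mean of cell $k$. Estimate $\mathbb M[p_kP\mathbf x]$ in an orthonormal basis of the span, and call the result $\mathbf y_k$. The new estimate is

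$$\mathcal H_s\big(\mathbf y_k+(I-P)\bar{\mathbf x}_k\big).$$

In round $t$ we allow each of the $O(d^2)$ events below to fail with probability $e^{-C'L_t}$, where $L_t=(r-t+1)L$. For a large absolute $C'$, these probabilities sum to at most $\epsilon$. Note that $\sqrt{L_t/N_t}\le2^{r-t+1}\sqrt{L/n}$. Since $2^r\theta\le1$, this gives $N_t\ge\Gamma L_t$.

Suppose the current error satisfies $\Delta^t\le\delta/20$. A point from cluster $l$ enters cell $k\ne l$ only if its noise in a fixed direction is at least $\delta/2-2\Delta^t\ge2\delta/5$. This has probability at most $\exp(-2\delta^2/(25\sigma^2))\le\mu_0/64$. By Chernoff's bound, each cell has at least $\mu_0N_t/2$ correct points and at most $\mu_0N_t/32$ wrong ones.

The error before thresholding has three parts.

1. By (10) and the median-of-means bound, $\|\mathbf y_k-P\mathbf c_k\|\le\Gamma\sqrt{L_t/N_t}$.
2. We have $\|(I-P)\mathbf c_l\|\le\Delta^t$ for all $l$, and at most $1/16$ of each cell is wrong. The wrong points thus contribute at most $\Delta^t/8$.
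3. The assignments depend only on $P\mathbf x$. Given these projections and the labels, the noise in $(I-P)\bar{\mathbf x}_k$ is centered Gaussian. Its coordinates are all $O(\sigma\sqrt{L_t/(\mu_0N_t)})$.

By (F1), $\Delta^{t+1}\le\Delta^t/4+2^{r-t}\theta$. This preserves the bound $\delta/20$, which holds initially by (5). Summing the recursion gives $\Delta^{r+1}\le3\theta$. ∎

## C. Proof of Theorem 2

Here $K=s^{o(1)}$ and $\tau=1/(8\sigma^2)=o(\ln s)$. Choose $\mathbf a_k,\mathbf b_k\in\mathbb R^K$ whose Gram matrices minimize (2). Let $\mathbf y=\mathbf a_Z+\sigma\mathbf g$ in $\mathbb R^K$, and put $\psi(\mathbf y)=\mathbb E[\mathbf b_Z\mid\mathbf y]$.

**Lemma 6.** *For every fixed $\beta>0$, the probability that $\|\psi(\mathbf y)\|^2>s^\beta(\gamma^2+1/s)$ decays faster than any power of $s$.*

*Proof.* Let $\mathcal E_k(\mathbf y)=\exp(\langle\mathbf y,\mathbf a_k\rangle/\sigma^2-\|\mathbf a_k\|^2/(2\sigma^2))$. Then $\psi=H/f$, where

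$$H=\sum_k\mu_k\mathcal E_k\mathbf b_k,\qquad f=\sum_k\mu_k\mathcal E_k.$$

The function $f$ is the density of $\mathbf y$ with respect to $P_0=\mathcal N(0,\sigma^2I)$, and $\mathbb E_0f^2\le e^{1/\sigma^2}=s^{o(1)}$. By Cauchy–Schwarz, it suffices to prove the claim under $P_0$.

Nelson's (1973) inequality states that a function with Hermite components $h_j$ satisfies $\|h\|_{L^a}^2\le\sum_j(a-1)^j\|h_j\|_{L^2}^2$ for $a\ge2$. It extends to vector-valued functions by Minkowski's inequality. The degree-$j$ component of $H$ has squared norm $\nu_j/(\sigma^{2j}j!)$. By (3), for any integer $j_0\ge0$ and any $\omega\ge1$,

$$\|H\|_{L^a}^2\le\sum_j\frac{(8a\tau)^j}{j!}\nu_j\le(8a)^{j_0}\gamma^2+\omega^{-j_0}e^{8a\tau\omega}.$$

Take $\omega=\sqrt{(\ln s)/\tau}\to\infty$ and $j_0=\lceil\ln s/\ln\omega\rceil$. For fixed $a$, the right side is $s^{o(1)}(\gamma^2+1/s)$. Since $a$ is arbitrary, Markov's inequality gives $\|H\|^2\le s^{\beta/2}(\gamma^2+1/s)$ outside an event of superpolynomially small probability.

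By Jensen's inequality, $\ln f\ge\langle\mathbf y,\sum_k\mu_k\mathbf a_k\rangle/\sigma^2-1/(2\sigma^2)$. Under $P_0$, the right side is Gaussian with mean and variance both $o(\ln s)$. Thus $f\ge s^{-\beta/4}$ outside another such event. ∎

We now turn an estimator into a test for $k$-BPC. We may assume $\alpha<1$. Put $\beta=\alpha/6$ and

$$q=\lfloor s/K\rfloor-1,\quad p=\lfloor d/K\rfloor-1,\quad w=\lfloor s^{1-2\beta}\rfloor,\quad r=\lfloor s^{1-3\beta}\rfloor,\quad N=\min\{\lfloor\gamma^{-2}\rfloor,w\}.$$

These values of $p,q,r,w$ satisfy the conditions of the conjecture.

**Step 1: Gaussian entries.** Let $\vartheta=1/\ln s$, and let $\phi_x$ be the density of $\mathcal N(x,1)$. Replace each one by a draw from $\phi_\vartheta$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\vartheta)_+$, using rejection sampling. The image of a fair bit is within total variation

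$$\int(\phi_\vartheta-2\phi_0)_+\le\Pr\big(\mathcal N(\vartheta,1)>(\ln2)/\vartheta\big)$$

of $\mathcal N(0,1)$. This is superpolynomially small.

Up to total variation $o(1)$, each group is now a $w\times p$ matrix $Y$. Under the null, its entries are standard Gaussian. Under planting, it has the added mean $\vartheta\sqrt q\,\mathbf e_{i^*}\mathbf v^\top$. Here $i^*$ is the planted row of the group, and $\mathbf v$ is the normalized indicator of the planted columns, common to all groups.

**Step 2: A rotation drawn from the posterior.** Do the following independently for each group. Draw independent copies $\mathbf y_1,\dots,\mathbf y_N$ of $\mathbf y$. For $j\le N$ and $i\le w$, draw $Z_{ji}$ independently from the law of $Z$ given $\mathbf y_j$. Let $R$ be the $NK\times w$ matrix whose $(j,i)$ block is $\mathbf b_{Z_{ji}}$.

Given the $\mathbf y_j$, the mean $\bar R$ of $R$ has blocks $\psi(\mathbf y_j)$. By Lemma 6, with probability $1-o(1)$ all groups satisfy

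$$\|\bar R\|_F^2\le wNs^\beta(\gamma^2+1/s)\le2s^{1-\beta}.$$

Up to the order of its rows, $R-\bar R$ is a stack of $K$ matrices of size $N\times w$. Each has conditionally independent centered entries bounded by $2$. Such a matrix has norm $O(\sqrt N+\sqrt w+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). Taking $x=\sqrt w$ gives $\|R-\bar R\|^2=O(Kw)$ in all groups.

Since $\sigma^2\vartheta^2q=s^{1-o(1)}$, the matrix $R'=R/(\sigma\vartheta\sqrt q)$ has norm at most one in all groups with probability $1-o(1)$. If this fails, the test answers arbitrarily.

**Step 3: The data.** With a fresh standard Gaussian matrix $\Xi$, form

$$X=\sigma\big(R'Y+(I-R'R'^\top)^{1/2}\Xi\big).$$

Given all the $\mathbf y_j$ and $Z_{ji}$, the noise in $X$ has independent $\mathcal N(0,\sigma^2)$ entries. Under planting, the $j$-th block of $K$ rows has mean $\mathbf b_{Z_{ji^*}}\mathbf v^\top$.

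Form the $j$-th data point by concatenating $\mathbf y_j$, this block, and enough independent $\mathcal N(0,\sigma^2)$ coordinates to reach dimension $d$. The pair $(\mathbf y_j,Z_{ji^*})$ has the law of $(\mathbf y,Z)$. So, given the planting and up to total variation $o(1)$, the $rN$ points are independent draws from the mixture with centers

$$\mathbf c_k=(\mathbf a_k,\ \mathbf b_k\otimes\mathbf v,\ 0).$$

These centers have at most $K+Kq\le s$ nonzero entries, and their Gram matrix is exactly $A+B=G$. Under the null, the last $d-K$ coordinates are pure noise.

**Step 4: The test.** We have $rN=\Omega(s^{-5\beta}\min\{s/\gamma^2,s^2\})$ and $rN\ge\sqrt s$. Half of the points therefore suffice for $\lceil\ln s\rceil$ independent runs of the estimator, each stopped at its time bound.

For each returned center, normalize its last $d-K$ coordinates to a unit vector $\mathbf u$, skipping zero vectors. Declare planting if, for some $\mathbf u$, the empirical second moment along $\mathbf u$ on the other half of the points exceeds $\sigma^2+\mu_0\delta^2/64$.

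Under the null, every such second moment has expectation $\sigma^2$. Under planting, some run has $\Delta\le\delta/8$ with probability $1-o(1)$. Take $k$ with $\|\mathbf b_k\|\ge\delta/4$. The line spanned by the corresponding $\mathbf u$ passes within $\delta/8$ of $(\mathbf b_k\otimes\mathbf v,0)$. Hence the expectation is at least

$$\sigma^2+\mu_0(\delta^2/16-\delta^2/64)=\sigma^2+3\mu_0\delta^2/64.$$

There are $s^{o(1)}$ vectors, the gaps are $s^{-o(1)}$, and each empirical moment has variance $O(s^{-1/2})$. By Chebyshev's inequality, the test has error $o(1)$. This contradicts $k$-BPC. ∎

## D. Proof of Proposition 1

**(i)** For the upper bound, take $\mathbf a_1=\mathbf a_2=(\mathbf c_1+\mathbf c_2)/2$ and $\mathbf b_1=-\mathbf b_2=(\mathbf c_1-\mathbf c_2)/2$. This split is orthogonal and feasible, and its objective is at most $e^\tau(\mu_1-\mu_2)^2$.

For the lower bound, take a minimizer and write bars for weighted means. We may assume $\gamma<\delta/8$. By (3), $\|\bar{\mathbf b}\|\le\gamma$, so feasibility gives $\|\mathbf b_1-\mathbf b_2\|\ge\delta/8$. The tensor

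$$\sum_k\mu_k\mathbf b_k\otimes\mathbf a_k=\bar{\mathbf b}\otimes\bar{\mathbf a}+\mu_1\mu_2(\mathbf b_1-\mathbf b_2)\otimes(\mathbf a_1-\mathbf a_2)$$

has norm at most $\gamma/\sqrt\tau$. Hence $\|\mathbf a_1-\mathbf a_2\|\le\Gamma\gamma$. Finally,

$$|\mu_1-\mu_2|\,\delta^2/2\le|\langle\bar{\mathbf c},\mathbf c_1-\mathbf c_2\rangle|\le\|\mathbf a_1-\mathbf a_2\|+2\gamma\le\Gamma\gamma.$$

**(ii)** Take a minimizer. Let a tilde denote multiplication by $D_\mu^{1/2}$ on both sides, and put $\mathbf v=(\sqrt{\mu_k})_k$. Let $\mathbf w$ be a top unit eigenvector of $\widetilde B$. Its eigenvalue $\theta$ is at least $\mu_0\delta^2/16$. Since $\|\widetilde A\|\le1$, the first two terms of (3) give

$$\gamma^2\ge\mathbf v^\top\widetilde B\mathbf v+\tau\langle\widetilde A,\widetilde B\rangle\ge\theta\big(\langle\mathbf v,\mathbf w\rangle^2+\tau\|\widetilde A\mathbf w\|^2\big).$$

If $\|\widetilde A\mathbf w\|\ge\eta^2/8$, we are done. Otherwise $\|\widetilde G\mathbf w-\theta\mathbf w\|<\eta^2/8$. All but at most one eigenvalue of $\widetilde G$ are at least $\eta/2$ from $\theta$. So $\mathbf w$ is within $\eta/4$ of the line through one eigenvector, and $|\langle\mathbf v,\mathbf w\rangle|\ge3\eta/4-\eta/4=\eta/2$. This again gives the bound.

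**(iii)** Suppose $\gamma=0$. By (3), a minimizer satisfies $\sum_k\mu_kh(\mathbf a_k)\mathbf b_k=0$ for every polynomial $h$. Partition $[K]$ by equality of the $\mathbf a_k$. Interpolation gives $\sum_{l\in P}\mu_l\mathbf b_l=0$ for each block $P$. Some $\mathbf b_k$ is nonzero, so its block is not a singleton. Moreover, $\sum_{l\in P}\mu_lG_{kl}=\langle\mathbf a_k,\sum_{l\in P}\mu_l\mathbf a_l\rangle$ depends only on the block of $k$.

Conversely, take such a partition. Let $\mathbf a_k$ be the projection of $\mathbf c_k$ onto the span of the block sums $\sum_{l\in P}\mu_l\mathbf c_l$, and let $\mathbf b_k=\mathbf c_k-\mathbf a_k$. Then $\mathbf a_k$ is constant on blocks and $\sum_{l\in P}\mu_l\mathbf b_l=0$, so (3) vanishes. Two indices in one block satisfy $\|\mathbf b_k-\mathbf b_l\|\ge\delta$, so the split is feasible.

Finally, if $k\ne l$ share a block, then $\langle\sum_j\mu_j\mathbf c_j,\mathbf c_k-\mathbf c_l\rangle=0$. This linear form in $\mu$ is nonzero, because its $k$-th and $l$-th coefficients differ by $\|\mathbf c_k-\mathbf c_l\|^2$. ∎
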